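# Conditioning and the Recovery of the Entire Pareto Front by Multi-start SQP Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line search methods for multi-objective optimization approximate the Pareto front by restarting from random points. This article estimates the exponent $D$ for which about $\varepsilon^{-D}$ restarts bring a limit within $\varepsilon$ of every efficient point, the extreme ones included. There are $m$ smooth objectives and $n\ge m$ variables. Initial points are uniform in a box whose interior contains the closure of the efficient set. For the first order SQP scheme of Ansary and Panda with short steps, consider unconstrained strongly convex problems with $m\ge3$, condition number $\kappa>1$ and affinely independent gradients on the efficient set. The worst-case exponent lies between $n-1-(n-m+1)/\kappa$ and $n-1-(n-m)/\kappa$, and the lower bound is approached on open sets of problems. With two objectives, the same scheme attains the optimal exponent $1$ on generic constrained nonconvex problems. A damped second order scheme attains the optimal exponent $m-1$ for every $m$, with constraints and without convexity, under linear independence and strong second order conditions.

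**Keywords:** multi-objective optimization · SQP method · multi-start · Pareto front · spread metrics

**Mathematics Subject Classification:** 90C29 · 90C55 · 90C26

## 1 Introduction

Sequential quadratic programming (SQP) was carried over to constrained multi-objective problems by Fliege and Vaz ([9]) and by Ansary and Panda ([1]). The sub-problem in [1] bounds the linearized objectives and constraints by one common variable, as in the method of Topkis and Veinott ([19]). It is always feasible, so the scheme can start anywhere. Without constraints it reduces to the steepest descent method of Fliege and Svaiter ([8]).

Unlike scalarization, such methods need no weights, but a run yields a single point. In [1] a front is obtained by restarting from random points of a box (RAND) or from points on its diagonal (LINE). The outcome is assessed with the spread metrics of [6], and the problem of obtaining a good spread is left open.

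Poor spread of multi-start schemes has been observed in practice and has motivated front descent methods ([5,13,14]). Their guarantees concern the stationarity of the generated points. Convergence of random search to an approximation of the front is proved in [15], and a complexity bound for weighted sums with path following is given in [3]. These results do not say how fast the limits of a restarted descent method fill the whole efficient set. The difficulty lies at its boundary, where multipliers vanish and the search direction is not differentiable.

This article shows that, from three objectives on, conditioning enters the *exponent* of the number of restarts. For short steps on strongly convex problems with affinely independent gradients, the worst-case exponent is determined up to an additive $1/\kappa$. It grows linearly with $n$ for every $\kappa>1$, although the front has dimension $m-1$. The reason is that a descent method cannot undo a decrease, so a sequence that passes a corner of the front never returns to it. Small perturbations of the data do not remove this effect. In contrast, it is absent for generic bi-objective problems, and a damped second order step removes it for every $m$ under standard nondegeneracy conditions. All estimates are asymptotic in $\varepsilon$, with constants depending on the problem, the dimension and the step length.

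Section 2 collects notation and preliminary facts. The two schemes are described in Section 3, and the main results are proved in Section 4. Section 5 compares them with other ways of generating a front.

## 2 Preliminaries

Consider
$$MOP:\quad \min\ (f_1(x),\dots,f_m(x))\quad\text{s.t. } g_i(x)\le0,\ i=1,\dots,p,$$
where $x\in\mathbb R^n$, $n\ge m\ge2$ and $p\ge0$. The data are $C^3$ unless stated otherwise. A feasible $x$ is efficient if no feasible $y$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is weakly efficient if none has $f(y)<f(x)$. The efficient set is $X^*$, and its closure consists of weakly efficient points. The letters $c,C$ denote positive constants independent of $\varepsilon$ and $N$.

Write $\varphi_l$ for any of the $m+p$ functions, with $\chi_l=0$ for objectives and $\chi_l=1$ for constraints. At a feasible $x$, the set $\mathcal A(x)$ indexes all objectives and the active constraints. A *multiplier* is a vector $\nu\ge0$ supported on $\mathcal A(x)$ with $\sum\nu_l=1$ and $\sum\nu_l\nabla\varphi_l(x)=0$. A feasible point with a multiplier is *critical*. Weakly efficient points are critical by the Fritz John condition. Put
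$$\lambda=\sum_{\chi_l=0}\nu_l,\qquad H=\sum_l\nu_l\nabla^2\varphi_l(x),\qquad V_S=\{v:\nabla\varphi_l(x)^Tv=0,\ l\in S\}.$$

**Definition 1.** A problem belongs to $\mathcal S(a,b)$, where $0<a\le b$, if $p=0$, $aI\preceq\nabla^2f_j\preceq bI$ on $\mathbb R^n$ for all $j$, and $\nabla f_1,\dots,\nabla f_m$ are affinely independent on $X^*$.

In this class the efficient points are the critical points. They are the minimizers of the weighted sums, and the map from weights to minimizers is a $C^1$ immersion of the simplex.

The following special case of Robinson's theorem is used.

**Theorem 1 ([17, Theorems 2.1 and 4.1]).** *Consider a nonlinear program with polynomial data whose coefficients are $C^1$ functions of a parameter. At a KKT point, suppose that the active gradients are linearly independent, and that the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the gradients with positive multipliers. Then for nearby parameters there is exactly one primal-dual KKT pair near the given one, and it is a Lipschitz function of the parameter.*

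Initial points are drawn independently and uniformly from a compact box $Q$. For a given scheme, let $\mu(\hat x,\varepsilon)$ be the probability that a run converges to a point within $\varepsilon$ of $\hat x$. For a compact set $K$, let $E_N(K)$ be the largest distance from a point of $K$ to the set of limits of $N$ runs. Runs that do not converge are ignored. Since $f$ is locally Lipschitz, upper bounds on $E_N$ carry over to the objective space. The next lemma is standard (compare [16]).

**Lemma 1.** *Let $D>0$.*

*(I) If $\mu(\hat x,\varepsilon)\ge c\varepsilon^D$ for all $\hat x\in K$ and small $\varepsilon$, then $E_N(K)=O((\log N/N)^{1/D})$ almost surely.*

*(II) If $\mu(\hat x,\varepsilon)\le C\varepsilon^D$ for one $\hat x\in K$, then $E_N(K)\le\varepsilon$ has probability at most $CN\varepsilon^D$.*

*(III) If $K$ contains a bi-Lipschitz image of a ball of $\mathbb R^{m-1}$, then for any scheme $E_N(K)\ge c(\log N/N)^{1/(m-1)}$ with probability tending to one.*

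**Proof:** (I) The set $K$ has an $\varepsilon$-net of $O(\varepsilon^{-n})$ points. So $E_N>2\varepsilon$ has probability at most $C\varepsilon^{-n}\exp(-cN\varepsilon^D)$. Take $\varepsilon^D$ to be a large multiple of $\log N/N$ and apply the Borel–Cantelli lemma.

(II) This is the union bound.

(III) There are $J=\lceil4N/\log N\rceil$ disjoint balls of the stated radius centred in $K$. At least half of them have probability at most $2/J$. The number of balls receiving no limit therefore has mean at least $\frac J2(1-2/J)^N\to\infty$. Its variance is at most its mean, since the events are negatively correlated. Chebyshev's inequality gives the claim. ∎

Thus $m-1$ is the optimal exponent for a front of full dimension.

## 3 Two SQP based multi-start schemes for MOP

The sub-problem of [1] is
$$QP(x):\quad\min_{t,d}\ t+\tfrac12|d|^2\quad\text{s.t. }\chi_l\varphi_l(x)+\nabla\varphi_l(x)^Td\le t\ \text{ for all }l.$$
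Its solution $(t,d(x))$ is characterized by feasibility together with
$$d+\sum_{l\in S}\nu_l\nabla\varphi_l=0,\qquad\sum_{l\in S}\nu_l=1,\qquad\chi_l\varphi_l+\nabla\varphi_l^Td=t\quad(l\in S)\tag{1}$$
for some index set $S$ and some $\nu\ge0$. In particular
$$t=-|d|^2+\sum_l\chi_l\nu_l\varphi_l(x).\tag{2}$$
Put $\Phi=\max_i\{0,g_i\}$, $\Phi^*=\max_i\{0,g_i+\nabla g_i^Td\}-\Phi$, $\Psi_{j,\sigma}=f_j+\sigma\Phi$ and $\theta_{j,\sigma}=\nabla f_j^Td+\sigma\Phi^*$.

**Algorithm 1 (First order scheme).**

*Step 1.* Fix $\alpha\in(0,1]$, $\beta,r\in(0,1)$ and $\sigma_0>0$. Draw $x^0$ from $Q$.

*Step 2.* Compute $d=d(x^k)$. If $d=0$, the sequence remains at $x^k$.

*Step 3.* If $\Phi(x^k)=0$ or $\theta_{j,\sigma_k}\le-\frac12|d|^2$ for all $j$, put $\sigma_{k+1}=\sigma_k$. Otherwise put
$$\sigma_{k+1}=\max_j\big\{2\sigma_k,\ (\nabla f_j^Td+\tfrac12|d|^2)/(-\Phi^*)\big\}.$$

*Step 4.* Take the largest $\alpha_k\in\{\alpha,\alpha r,\alpha r^2,\dots\}$ such that, for all $j$,
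$$\Psi_{j,\sigma_{k+1}}(x^k+\alpha_kd)\le\Psi_{j,\sigma_{k+1}}(x^k)+\alpha_k\beta\theta_{j,\sigma_{k+1}}.$$
Put $x^{k+1}=x^k+\alpha_kd$ and return to Step 2.

This is the method of [1] without its stopping tolerance, with first trial step $\alpha$ in place of $1$, and with all constraints included in $\Phi^*$. Write $T(x)=x+\alpha d(x)$.

**Lemma 2.** *Let the problem belong to $\mathcal S(a,b)$ and let $\alpha b\le1-\beta$.*

*(I) Algorithm 1 gives $x^{k+1}=T(x^k)$, every $f_j(x^k)$ is nonincreasing, and $|d(x^k)|\le Cq^k|d(x^0)|$ with $C$ and $q<1$ independent of $x^0$.*

*(II) Wherever the gradients are affinely independent, $d$ and $\nu$ are locally Lipschitz. At a point where they are differentiable, let $S$ be the support of $\nu$, and let $P_S$ be the orthogonal projector onto $W_S=\{v:\nabla f_j^Tv\text{ is the same for all }j\in S\}$. Then*
$$\|Dd+P_SH\|\le C|d|\max_{j,l}\|\nabla^2f_j-\nabla^2f_l\|.\tag{3}$$
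*Here $C$ depends only on $m$ and a lower bound for the least singular value of $[\nabla f_j-\nabla f_1]_{j\ge2}$.*

**Proof:** (I) By (2), $\nabla f_j^Td\le-|d|^2$. The descent lemma shows that $\alpha$ is accepted, and each $f_j$ drops by at least $\alpha\beta|d|^2$. Let $x^\infty$ be an accumulation point and put $\Delta_k=\min_j(f_j(x^k)-f_j(x^\infty))\ge0$. Strong convexity of $\sum\nu_jf_j$ gives $\Delta_k\le|d(x^k)|^2/(2a)$. Also $\Delta_{k+1}\le\Delta_k-\alpha\beta|d(x^k)|^2$. Hence
$$\alpha\beta|d(x^k)|^2\le\Delta_k\le(1-2a\alpha\beta)^k|d(x^0)|^2/(2a).$$
(Linear convergence in this setting is known from [10].)

(II) Lipschitz continuity follows from Theorem 1. At a point of differentiability, zero multipliers have zero derivative, and the rows in $S$ stay tight nearby. Differentiate (1) along $v$. The first two equations give $P_Sd'=-P_SHv$. The third gives $(\nabla f_j-\nabla f_l)^Td'=-d^T(\nabla^2f_j-\nabla^2f_l)v$ for $j,l\in S$, which bounds $(I-P_S)d'$. ∎

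The second scheme uses the Newton sub-problem of [7], with quadratic models of the constraints added (compare [2]):
$$NP(x):\quad\min_{t,d}\ t\quad\text{s.t. }\nabla f_j^Td+\tfrac12d^T\nabla^2f_jd\le t,\qquad g_i+\nabla g_i^Td+\tfrac12d^T\nabla^2g_id\le0.$$

**Algorithm 2 (Damped second order scheme).** Fix $\alpha\in(0,1)$ and draw $x^0$ from $Q$. Put $x^{k+1}=x^k+\alpha\tilde d(x^k)$, where $\tilde d(x)$ is taken from a KKT point of $NP(x)$ with least $|d|$. If there is no such point, use $d(x)$.

Only the behaviour of this scheme near critical points is used. Elsewhere it may be replaced by any globalization.

**Definition 2.** A critical point is *nondegenerate* if the vectors $(\nabla\varphi_l,\chi_l-1)$, $l\in\mathcal A(x)$, are linearly independent, and $H$ is positive definite on $V_R$, where $R$ is the support of the multiplier.

The first condition makes the multiplier unique, with $\lambda>0$. Strict complementarity is not required, so corners of the front are allowed. All efficient points of a problem in $\mathcal S(a,b)$ are nondegenerate.

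**Lemma 3.** *Near a nondegenerate critical point $\bar x$, the map $\tilde d$ is Lipschitz and vanishes at critical points. Moreover:*

*(I) $\tilde d(x+\alpha\tilde d(x))=(1-\alpha)\tilde d(x)+O(|\tilde d(x)|^2)$.*

*(II) Almost everywhere, $-D\tilde d(x)$ is within $O(|\tilde d(x)|)$ of a projector, possibly oblique, of rank at least $n-m+1$.*

**Proof:** Normalize multipliers by $\lambda=1$. Then $(0,0,\nu)$ is a KKT triple of $NP(\bar x)$. The subspace in Theorem 1 is $\{0\}\times V_R$, so that theorem applies. As parameters take $x$, a linear term added to the cost, and constants added to the rows. A KKT triple with small $d$ has small $t$, and its multiplier is near $\nu$ by linear independence. So $\tilde d$ is the local Lipschitz solution, and it vanishes at critical points.

(I) Let $(t,d,\nu)$ be the solution at $x$, and insert $((1-\alpha)t,(1-\alpha)d,\nu)$ into $NP(x+\alpha d)$. Up to $O(|d|^2)$, the stationarity equation and the constraint slacks are unchanged, and the objective slacks are multiplied by $1-\alpha$. This is therefore an exact KKT triple after a perturbation of size $O(|d|^2)$. Theorem 1 gives (I).

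(II) At a point of differentiability let $S$ be the support of $\nu$, so that $R\subset S\subset\mathcal A(\bar x)$. Put $a_l=\nabla\varphi_l+\nabla^2\varphi_ld$. Differentiation along a unit vector $v$ gives, up to errors $O(|d|)$,
$$H(v+d')+\sum_{l\in S}\nu_l'a_l=0,\qquad\sum_{\chi_l=0}\nu_l'=0,\qquad a_j^Td'=t',\qquad a_i^T(v+d')=0,$$
for objectives $j$ and constraints $i$ in $S$. By Definition 2, this linear system in $(d',t',\nu')$ is uniformly invertible near $\bar x$.

Let $W$ be the subspace on which the functionals $a_j^T$, for objectives $j\in S$, coincide. Then $\dim W\ge n-m+1$. The exact solution $d'$ always lies in $W$. If $v\in W$, the solution is $(-v,-a_j^Tv,0)$. So $v\mapsto-d'$ is a projector onto $W$. ∎

## 4 Convergence to the entire Pareto front

### 4.1 Upper bounds

The following lemma compares the contraction of volume with the contraction of the residual. It needs no description of the set of points attracted to a given limit.

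**Lemma 4.** *Let $d$ be Lipschitz on an open ball $U$ centred at a zero $\bar x$ of $d$, with $\ell=\alpha\operatorname{Lip}(d)<1$. Put $T=I+\alpha d$. Suppose that for some $q<1$ and $s>0$:*

*(a) $|d(T^kx)|\le Cq^k|d(x)|$ whenever $x,\dots,T^kx\in U$;*

*(b) for almost every $x\in U\cap T^{-1}U$, we have $d(x)\ne0$ and*
$$|\det DT(x)|\le(1+C|d(x)|)\big(|d(Tx)|/|d(x)|\big)^s.$$

*Then, uniformly for zeros $\hat x$ near $\bar x$ and small $\varepsilon$, the points whose orbits stay in $U$ and converge to within $\varepsilon$ of $\hat x$ have volume at least $c\varepsilon^{n-s}$.*

**Proof:** Let $B$ be the ball of radius $\varepsilon$ about $\hat x$. On $B$ we have $|d|\le C\varepsilon$. By (a), orbits from $B$ stay in $U$ and converge to within $C\varepsilon$ of $\hat x$.

Fix a small $\rho>0$. Take $y_0\in B$ with $d(y_0)\ne0$, and construct preimages $y_{k+1}$ with $Ty_{k+1}=y_k$ for as long as $|d(y_k)|\le\rho$. This is possible inside $U$. Indeed, (a) gives $|y_k-y_0|\le C\rho$, and the contraction $x\mapsto y_k-\alpha d(x)$ has a fixed point within $\alpha\rho/(1-\ell)$ of $y_k$. By (a) again, $|d(y_k)|$ eventually exceeds $\rho$.

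Let $\Omega$ consist of the points with $|d|>\rho$ whose orbits stay in $U$ and meet $B$. We have shown that the sets $T^k\Omega$ cover almost all of $B$. Since $T$ is bi-Lipschitz, the chain rule holds almost everywhere. Multiplying the inequalities (b) along an orbit and using (a) gives $|\det DT^k(x)|\le C|d(T^kx)|^s$ almost everywhere on $\Omega$. Therefore
$$\operatorname{vol}B\le C\int_\Omega\ \sum_{k:\,T^kx\in B}|d(T^kx)|^s\,dx\le C\varepsilon^s\operatorname{vol}\Omega.$$
The last step uses (a) from the first visit to $B$. Rescaling $\varepsilon$ completes the proof. ∎

**Theorem 2.** *Let the problem belong to $\mathcal S(a,b)$, with $X^*\subset\operatorname{int}Q$ and $\alpha b\le1-\beta$. Put*
$$\vartheta=\frac{\log(1-\alpha a)}{\log(1-\alpha b)},\qquad D=n-1-(n-m)\vartheta.$$
*Then Algorithm 1 satisfies $\mu(\hat x,\varepsilon)\ge c\varepsilon^D$ for all $\hat x\in X^*$ and small $\varepsilon$. Hence $E_N(X^*)=O((\log N/N)^{1/D})$ almost surely.*

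**Proof:** We apply Lemma 4 on a small ball about $\bar x\in X^*$. By (3), $\alpha\operatorname{Lip}(d)<1$ there. Lemma 2(I) gives (a). By (3) and $n\ge m$, $Dd\ne0$ almost everywhere, so the zeros of $d$ form a null set.

Put $\rho=d^THd/|d|^2\in[a,b]$. We have $d\in W_S$ and $\dim W_S\ge n-m+1$. The compression of $H$ to $W_S$ thus has one eigenvalue at least $\rho$, and the others are at least $a$. Since $1-\alpha a\le(1-\alpha\rho)^\vartheta$, (3) gives
$$|\det DT|\le(1+C|d|)(1-\alpha\rho)^{1+(n-m)\vartheta}.$$
On the other hand, $-\nabla f_j(x)^Td\ge|d|^2$ for every $j$, and $\nu$ is Lipschitz. So
$$|d(Tx)|\ge-\sum_j\nu_j(Tx)\nabla f_j(Tx)^T\frac d{|d|}\ge(1-\alpha\rho-C|d|)\,|d|.$$
Thus (b) holds with $s=1+(n-m)\vartheta$. Compactness of $X^*$ and Lemma 1 finish the proof. ∎

**Theorem 3.** *Let $K\subset\operatorname{int}Q$ be a compact set of nondegenerate critical points of MOP. For every sufficiently small $\alpha$, Algorithm 2 satisfies $\mu(\hat x,\varepsilon)\ge c\varepsilon^{m-1}$ for all $\hat x\in K$ and small $\varepsilon$. Hence $E_N(K)=O((\log N/N)^{1/(m-1)})$ almost surely.*

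**Proof:** Cover $K$ by finitely many balls on which $\tilde d$ is Lipschitz, and take $\alpha\operatorname{Lip}(\tilde d)<1$ on each. On a small ball about any point of $K$, Lemma 3(I) gives (a). Lemma 3(II) gives $D\tilde d\ne0$ and $|\det DT|\le(1+C|\tilde d|)(1-\alpha)^{n-m+1}$ almost everywhere. Together with Lemma 3(I), this is (b) with $s=n-m+1$. Apply Lemmas 4 and 1. ∎

### 4.2 Three or more objectives

Near the minimizer of $f_1$, Algorithm 1 resembles a gradient flow whose velocity is projected onto a cone. We construct such a flow in which only one ray of initial points stays in the cone. The ray is a cone-constrained eigenvector, of the kind studied in [18].

Let $m\ge3$ and write $x=(z,u,y)\in\mathbb R^{n-m+1}\times\mathbb R\times\mathbb R^{m-2}$. Put $Z=\sum z_i$ and $Y=\sum y_j$. Fix distinct numbers $b_i$ with $1<b_i<M$. For small $\omega>0$ define a symmetric positive definite matrix $A$ and a cone $\mathcal C$ by
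$$x^TAx=\sum b_iz_i^2+Mu^2+|y|^2-4\omega uY+\omega Z(2y_1-\omega u),\qquad\mathcal C=\{y\ge0,\ Y\le\omega u\}.$$
Thus $\mathcal C=\{x:c_j^Tx\ge0,\ j\le m-1\}$, where $c_j^Tx=y_j$ for $j\le m-2$ and $c_{m-1}^Tx=\omega u-Y$. The $c_j$ are linearly independent.

Let $A_F$ be the block of $A$ on $F=\{y=0\}$. Its largest eigenvalue is $M_*=M+O(\omega^2)$, with unit eigenvector $v=(0,1,0)+O(\omega^2)\in F$. Write $P_{\mathcal C}$ for the projection onto $\mathcal C$.

**Lemma 5.** *For small $\omega$, all $y$-components of $Av$ are negative and $P_{\mathcal C}(Av)=M_*v$. If a solution of $\dot x=-P_{\mathcal C}(Ax)$ stays in $\mathcal C$ for all $t\ge0$, then $x(0)\in\mathbb R_+v$.*

**Proof:** The components of $Ax$ are
$$(Ax)_{z_i}=b_iz_i+\omega(y_1-\tfrac\omega2u),\qquad(Ax)_u=Mu-2\omega Y-\tfrac{\omega^2}2Z,\qquad(Ax)_{y_j}=y_j-2\omega u+\omega Z\delta_{j1}.$$
Suppose $x\in\mathcal C$ and $|Z|<u$. Then $(Ax)_u>0$ and $(Ax)_y<0$, so $P_{\mathcal C}$ just deletes the $y$-components of $Ax$. This applies to $v$ and proves the first assertion.

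Now let $x(t)$ stay in $\mathcal C$. For $s\in[0,1]$ put $a_s=(0,1,s\omega e_1)\in\mathcal C$ and $U_s=a_s^Tx$. Since $P_{\mathcal C}(Ax)\in\mathcal C$, we have $\dot U_s\le0$. Since $Ax-P_{\mathcal C}(Ax)$ is polar to $\mathcal C$,
$$-\dot U_s\ge a_s^TAx\ge(M-4\omega^2)u+(s-\tfrac12)\omega^2Z.$$
Let $U=U_{1/2}=(U_0+U_1)/2$, so that $u\le U\le(1+\omega^2)u$. Fix $M_1$ with $\max b_i<M_1<M$. For small $\omega$, the choices $s=\frac12$ and $s\in\{0,1\}$ give
$$-\dot U\ge M_1U,\qquad-\dot U\ge\tfrac{\omega^2}4|Z|.\tag{4}$$

By the first inequality, the equation for $z_i$ can be solved as
$$z_i(t)=\zeta_ie^{-b_it}+\omega\int_t^\infty e^{b_i(\tau-t)}\big(y_1-\tfrac\omega2u\big)(\tau)\,d\tau.$$
The last term is at most $C\omega^2U(t)$ in modulus, with $C$ independent of $\omega$. By the second inequality in (4), $\int_t^\infty|Z|=O(e^{-M_1t})$. The $b_i$ are distinct and smaller than $M_1$, so every $\zeta_i$ is zero.

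Hence $|z|\le C\omega^2u$. Unless $x\equiv0$, it follows that $|Z|<u$ at all times. So $\dot y=0$, and $y\equiv0$ because $U\to0$. Thus $\dot x=-A_Fx$ and $|x(t)|=O(e^{-M_1t})$. All eigenvalues of $A_F$ other than $M_*$ are below $M_1$, which proves the lemma. ∎

**Theorem 4.** *Let $n\ge m\ge3$, $\kappa>1$ and $\eta>0$, and fix $\beta$ and $Q$. There are a quadratic problem $f^\circ$ and numbers $a,\delta>0$ with the following property. Every $C^3$ unconstrained problem whose gradients and Hessians are uniformly within $\delta$ of those of $f^\circ$ belongs to $\mathcal S(a,\kappa a)$ and has $X^*\subset\operatorname{int}Q$. For every $\alpha\in(0,1]$ and small $\varepsilon$, Algorithm 1 on such a problem satisfies*
$$\mu(x^*,\varepsilon)\le C\varepsilon^{\,n-1-(n-m+1)/\kappa-\eta},$$
*where $x^*\in X^*$ is the minimizer of $f_1$.*

**Proof:** *(i) The problem.* Take $M<\kappa$ close to $\kappa$, the $b_i$ close to $1$, and $\omega$ small. Then $A$ has condition number below $\kappa$, and for some small $\eta_1>0$,
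$$\frac{\operatorname{tr}A_F+\eta_1}{M_*-\eta_1}\le1+\frac{n-m+1}\kappa+\eta.\tag{5}$$
Place the origin in $\operatorname{int}Q$ and put
$$f_1^\circ=\tfrac h2x^TAx,\qquad f_{j+1}^\circ=f_1^\circ+h\gamma\,c_j^Tx\quad(j\le m-1).$$
The efficient set is the simplex with vertices $0$ and $-\gamma A^{-1}c_j$. Fix $\gamma>0$ so that it lies in $\operatorname{int}Q$. The first assertion then holds for small $\delta$.

For small $h$, Lemma 2 applies to every $\alpha\le1$. Divide the objectives by $h$. The iteration becomes $T=I+\tau d$ with $\tau=\alpha h\le h$. By the choice of $\delta$, the rescaled perturbation is as small as we wish. From now on $x$ is measured from $x^*$.

*(ii) Approximate orbits.* For each $\eta_2>0$ there is $\delta_1>0$ with the following property. If $x^0\ne0$, $0<\tau\le\delta_1$ and, for all $k$ and $j$,
$$x^{k+1}=x^k-\tau\big(P_{\mathcal C}(Ax^k)+e^k\big),\qquad|e^k|\le\delta_1|x^k|,\qquad c_j^Tx^k\ge-\delta_1(|x^k|+|x^0|),\tag{6}$$
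then $x^0/|x^0|$ is within $\eta_2$ of $v$.

Otherwise take counterexamples with $\delta_1\to0$, normalized by $|x^0|=1$. Their piecewise linear interpolants with time step $\tau$ are bounded and equi-Lipschitz on bounded time intervals. A subsequence converges to a solution of $\dot x=-P_{\mathcal C}(Ax)$ that stays in $\mathcal C$ and starts at a unit vector other than $v$. This contradicts Lemma 5.

*(iii) Orbits ending near the corner.* Put $\tilde c_j=\nabla f_{j+1}-\nabla f_1$, which is uniformly close to $\gamma c_j$. We have $-d=\nabla f_1+\sum\nu_{j+1}\tilde c_j$ and $|d|\le|\nabla f_1|$. So $\nu_{j+1}=O(|x|)$, and $\nu_1>0$ near $0$. By (1), $-d$ is then the projection of $\nabla f_1$ onto $\{w:\tilde c_j^Tw\ge0\ \forall j\}$.

This projection is positively homogeneous in its argument and continuous in the independent vectors $\tilde c_j$. Hence, if $\rho$ and the perturbation are small, then for $|x|\le\rho$,
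$$|d(x)+P_{\mathcal C}(Ax)|\le\delta_1|x|,\qquad|f_{j+1}(x)-f_{j+1}(0)-\gamma c_j^Tx|\le\gamma\delta_1|x|.$$

Let $\Omega$ be the set of points whose orbits stay in $\{|x|\le\rho\}$ and converge to within $\varepsilon$ of $0$. Along such an orbit, monotonicity gives $f_{j+1}(x^k)\ge f_{j+1}(0)-C\varepsilon$. So $c_j^Tx^k\ge-\delta_1|x^k|-C\varepsilon$. With $C_1=C/\delta_1$, every tail that starts at an iterate with $|x^k|\ge C_1\varepsilon$ satisfies (6). At every such iterate, $x^k/|x^k|$ is therefore within $\eta_2$ of $v$.

*(iv) Volume.* By Lemma 5, $M_*v-Av$ is a strictly positive combination of $c_1,\dots,c_{m-2}$. Also $c_{m-1}^Tv>0$. So if $\eta_2$, $\delta_1$ and the perturbation are small, the multiplier at these iterates has support $\{1,\dots,m-1\}$. By (3), $-Dd$ is then close to $P_FA$, where $P_F$ is the orthogonal projector onto $F$. Taking $h$ small as well, we obtain at these iterates
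$$|x^{k+1}|\le e^{-\tau(M_*-\eta_1)}|x^k|,\qquad\det DT(x^k)\ge e^{-\tau(\operatorname{tr}A_F+\eta_1)}.$$
The second inequality holds wherever $d$ and $\nu$ are differentiable.

All orbits from $Q$ lie in a fixed large ball, since $f_1$ decreases. By (3), $\|Dd\|\le\|A\|+1$ on that ball, so $T$ is bi-Lipschitz there for small $h$.

Split $\Omega$ according to the first $k$ with $|x^k|<C_1\varepsilon$. This index satisfies $\tau k\le\log(1/\varepsilon)/(M_*-\eta_1)+C$. The corresponding part of $\Omega$ is mapped injectively by $T^k$ into a ball of radius $C_1\varepsilon$. Its volume is thus at most $C\varepsilon^ne^{\tau k(\operatorname{tr}A_F+\eta_1)}$. Summing over $k$ and using (5),
$$\operatorname{vol}\Omega\le C\varepsilon^{\,n-1-(n-m+1)/\kappa-\eta}.$$

By Lemma 2(I) there is $k_0$ such that every orbit from $Q$ stays within $\rho/2$ of its limit from step $k_0$ on. For $\varepsilon\le\rho/2$, the initial points counted by $\mu(x^*,\varepsilon)$ are mapped into $\Omega$ by the bi-Lipschitz map $T^{k_0}$. The theorem follows. ∎

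Define the *covering exponent* of a problem as the upper limit of $\log\inf_{\hat x\in X^*}\mu(\hat x,\varepsilon)/\log\varepsilon$, first as $\varepsilon\to0$ and then as $\alpha\to0$. Since $\vartheta\to a/b$ as $\alpha\to0$, Theorems 2 and 4 give the following.

**Corollary 1.** *For $m\ge3$ and $\kappa>1$, let $D_\kappa$ be the supremum of the covering exponents of Algorithm 1 over the problems in the classes $\mathcal S(a,\kappa a)$ with $X^*\subset\operatorname{int}Q$. Then*
$$n-1-\frac{n-m+1}\kappa\ \le\ D_\kappa\ \le\ n-1-\frac{n-m}\kappa.$$

### 4.3 Two objectives

We now show that the restriction $m\ge3$ is necessary. In this subsection $m=2$, constraints are allowed, and no convexity is assumed.

A *basis* at a critical point $\bar x$ is a set $S\subset\mathcal A(\bar x)$ with $|S|\le n+1$ that contains the support of a multiplier. One exists by Carathéodory's theorem. If the gradients in $S$ are affinely independent, then (1) has a unique $C^2$ solution $(t_S,d_S,\nu^S)$ near $\bar x$. Put $J_S=-Dd_S(\bar x)$ and
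$$\psi_l^S=\nu_l^S\quad(l\in S),\qquad\psi_l^S=t_S-\chi_l\varphi_l-\nabla\varphi_l^Td_S\quad(l\notin S).$$
Then $d=d_S$ wherever all $\psi_l^S\ge0$. Let $W$ be the subspace on which the $\nabla f_j(\bar x)^Tv$ coincide for the objectives $j\in S$.

**Lemma 6.** *Let $S$ be a basis with affinely independent gradients and $\lambda>0$, containing $p_S$ constraints. Then $J_S$ maps $\mathbb R^n$ into $W$. Its eigenvalues on $W$ are those of $H$ on $V_S$ and, if $p_S\ge1$, the number $\lambda$ together with $p_S-1$ copies of $1$.*

**Proof:** Write $J=J_S$. Differentiating (1) along $v$ gives
$$Jv=Hv+\sum\nu_l'\nabla\varphi_l,\qquad\sum\nu_l'=0,\qquad\nabla\varphi_l^TJv=\chi_l\nabla\varphi_l^Tv-t'\quad(l\in S).\tag{7}$$
So $Jv\in W$. Summing the last equations with weights $\nu_l$ gives $t'=-\sum_{\chi_l=0}\nu_l\nabla\varphi_l^Tv$.

For $v\in W$ let $\xi(v)$ be the common value of $\nabla f_j^Tv$. Then $\xi(Jv)=\lambda\xi(v)$. By (7), $J$ acts as the identity on $\ker\xi/V_S$ and as the compression of $H$ on $V_S$. Also $\dim W/V_S=p_S$. This settles the case $\lambda=1$.

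If $\lambda<1$, then $\xi\ne0$. Indeed, the gradients satisfy only one linear relation, so $\nabla f_j^Tv=1-\lambda$ and $\nabla g_i^Tv=-\lambda$ can be solved simultaneously on $S$. ∎

**Definition 3.** A critical point is *regular* if every basis $S$ satisfies the following.

(R1) The gradients in $S$ are affinely independent and $\lambda>0$.

(R2) $H$ is positive definite on $V_S$.

(R3) At most one $\psi_l^S$ vanishes at the point. If one does, the least positive eigenvalue of $J_S$ is simple, and $(\nabla\psi_l^S)^Tv\ne0$ for its eigenvector $v$ and for every nonzero $v\in\ker J_S$.

The next proof uses the codimension counting of parametric optimization ([12]; see [4,11] for the tools).

**Lemma 7.** *Let the data be $C^4$, and let $\zeta$ be a smooth function equal to $1$ on $Q$. For almost all polynomials $\pi_l$ of degree at most three, every weakly efficient point in $\operatorname{int}Q$ of the problem with data $\varphi_l+\zeta\pi_l$ is regular.*

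**Proof:** The map from $x\in\operatorname{int}Q$ and the coefficients to the 3-jet of the data at $x$ is a $C^1$ submersion. So, for almost all coefficients, a given semialgebraic set of jets of codimension greater than $n$ is avoided at every $x$. We discard finitely many such sets.

Let $S$ be a basis at a weakly efficient point $\bar x$, and put $\mathcal A=\mathcal A(\bar x)$. Then $S$ contains the support $R$ of an extreme multiplier $\nu$. The gradients in $R$ are affinely independent and linearly dependent. The dependence has codimension $n+1-|R|$, and the active constraints add $|\mathcal A|-2$. The total is $n-1+|\mathcal A\setminus R|$. Hence $|\mathcal A\setminus R|\le1$, $\lambda>0$, and $S$ is $R$ or $\mathcal A$.

Let $\mathcal M$ be the local manifold on which the functions $\varphi_l-\varphi_l(\bar x)$, $l\in R$, coincide. Its tangent space is $V_R$. The common value is $\mathcal F=\sum\nu_l(\varphi_l-\varphi_l(\bar x))$, which has zero gradient and Hessian $H$ at $\bar x$.

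*Case 1: $\mathcal A=R$.* No $\psi_l^R$ vanishes. Weak efficiency gives $\mathcal F\ge0$ on $\mathcal M$ near $\bar x$. So $H\succeq0$ on $V_R$, and the third derivative of $\mathcal F|_{\mathcal M}$ vanishes along its kernel. A kernel of dimension at least two adds three to the codimension. A kernel of dimension one adds one, and the third order condition adds another, being a nontrivial affine equation in the third derivatives. Both possibilities are discarded, so (R2) holds.

*Case 2: $\mathcal A=R\cup\{l\}$ with $l\notin R$.* The codimension is already $n$. We may therefore assume any semialgebraic property that holds for almost all values of the Hessians and of $\nabla\varphi_l$. We assume:

- (G1) If $|\mathcal A|\le n+1$, then $\nabla\varphi_l$ is outside the span of the gradients in $R$.
- (G2) The eigenvalues of $H$ on $V_R$, and those on $V_{\mathcal A}$, are simple and differ from $0$, $\lambda$ and $1$.
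- (G3) $(\nabla\psi_l^R)^Tv\ne0$ for every eigenvector $v$ of $J_R$ with eigenvalue $\rho\ne1$.

To justify (G3), note that these eigenvalues are simple by (G2) and Lemma 6, and that $J_R$ does not involve $\nabla\varphi_l$. Moreover
$$(\nabla\psi_l^R)^Tv=t'+(\rho-\chi_l)\nabla\varphi_l^Tv.$$
Here $\rho\ne\chi_l$. This is clear if $l$ is a constraint. If $l$ is an objective, then $W=\mathbb R^n$ and $J_R$ is invertible. So the expression is a nonconstant affine function of $\nabla\varphi_l$.

Now (G1) gives (R1). Suppose $v^THv<0$ for some $v\in V_R$. By (G1) we can also arrange $\nabla\varphi_l^Tv<0$. Along a curve in $\mathcal M$ tangent to $v$, all active functions then decrease strictly, contrary to weak efficiency. With (G2), this gives (R2).

Only $\psi_l^S$ vanishes. By Lemma 6 and (G2), the least positive eigenvalue of $J_R$ is not $1$. So (G3) gives (R3) for $S=R$.

Let $S=\mathcal A$. Simplicity again follows from Lemma 6 and (G2), because $\lambda=1$ allows at most one constraint in $\mathcal A$. Suppose $J_{\mathcal A}v=\rho v$ with $v\ne0$ and $\nu_l'=0$. By (7), $J_Rv=\rho v$ and $(\nabla\psi_l^R)^Tv=0$. So $\rho=1$ by (G3), and $R$ contains a constraint by (G2) and Lemma 6. Then $\lambda<1$, so $\rho$ is neither zero nor the least positive eigenvalue of $J_{\mathcal A}$. This proves (R3). ∎

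**Theorem 5.** *Let $m=2$, and let $K\subset\operatorname{int}Q$ be a compact set of regular critical points. For every sufficiently small $\alpha$, Algorithm 1 satisfies $\mu(\hat x,\varepsilon)\ge c\varepsilon$ for all $\hat x\in K$ and small $\varepsilon$. Hence $E_N(K)=O(\log N/N)$ almost surely. For almost every perturbation in Lemma 7, this applies to the closure of $X^*$ whenever that closure lies in $\operatorname{int}Q$.*

**Proof:** *(i) Step length.* By (R1) and compactness, all multipliers on $K$ satisfy $\lambda\ge2\lambda_0$ for some $\lambda_0>0$. Consider iterates at which $QP(x)$ has a multiplier with $\lambda\ge\lambda_0$. By (2), $t\le(1-\lambda_0)\Phi-|d|^2$, so $-\Phi^*\ge\lambda_0\Phi$. The quotient in Step 3 is then at most $1/\lambda_0$. Hence $\sigma_k\le\bar\sigma=\max\{\sigma_0,2/\lambda_0\}$, and $\theta_{j,\sigma_{k+1}}\le-\frac12|d|^2$.

Let $L$ bound the Hessians on $Q$. For steps inside $Q$,
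$$\Psi_{j,\sigma}(x+\alpha d)-\Psi_{j,\sigma}(x)\le\alpha\theta_{j,\sigma}+\tfrac12(1+\sigma)L\alpha^2|d|^2.$$
Fix $\alpha<1$ with $\alpha(1+\bar\sigma)L\le1-\beta$. This step is accepted along all orbits constructed below.

*(ii) Local coordinates.* By compactness it suffices to treat critical points $\hat x$ near one $\bar x\in K$. A basis $S$ at such a point is also a basis at $\bar x$, since there are finitely many index sets and the defining condition is closed. Fix $S$. Then $d_S(\hat x)=0$ and all $\psi_l^S(\hat x)\ge0$.

Suppose first that $S$ contains both objectives. By Lemma 6, $\mathbb R^n=\ker J_S\oplus W$ with $\dim\ker J_S=1$. By the implicit function theorem, the $W$-component of $d_S$ vanishes exactly on a $C^2$ curve $\gamma(s)$ through $\bar x$, tangent to $\ker J_S$. Since $(\nabla f_1-\nabla f_2)^Td_S\equiv0$, the whole of $d_S$ vanishes there. Thus $\hat x=\gamma(\hat s)$.

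In the coordinates $x=\gamma(s)+y$, $y\in W$, the map $I+\alpha d_S$ reads
$$(s,y)\mapsto\big(s+e_1(s,y),\ Gy+e_2(s,y)\big),\qquad G=I-\alpha J_S|_W.$$
Here $e_i(s,0)=0$ and $De_i(0,0)=0$. The eigenvalues of $G$ lie in $(0,1)$, so $\|G\|<1$ in a suitable norm. For any $\delta>0$, on a small set $\{|s|\le2\rho,\ |y|\le\rho\}$ we have $\|\partial_ye_i\|\le\delta$ and $|\partial_se_i|\le C|y|$.

Consequently, an orbit that starts with $|s|,|y|\le\rho$ has $y_k\to0$ geometrically and $|s_k-s_\infty|\le C\delta|y_k|\le\rho/2$. In the norm $|s|+|y|$, the derivative of one step is at most $1+C|y|$. Multiplying along the orbit shows that $s_\infty$ is a Lipschitz function of the initial point.

*(iii) Signs.* If no $\psi_l^S$ vanishes at $\bar x$, all these orbits are orbits of Algorithm 1. Put $\mathcal K=W$ in that case.

Otherwise let $\psi$ be the function that vanishes. By (R3), $G$ has a simple dominant eigenvalue, with an eigenvector $v$ such that $\nabla\psi^Tv>0$. Use an adapted norm on the complementary invariant subspace. A narrow cone $\mathcal K$ about $v$ then satisfies $\nabla\psi(\bar x)^Ty\ge c|y|$, and it is preserved by the iteration when $\delta$ is small. For $y_0\in\mathcal K$ and small $\delta,\rho$,
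$$\psi(s_k,y_k)\ge\psi(s_\infty,0)+(c-C\delta)|y_k|\ge\psi(s_\infty,0).$$
So the orbit is one of Algorithm 1 whenever $\psi(s_\infty,0)\ge0$.

*(iv) Volume.* Choose an interval of length $\varepsilon$ with endpoint $\hat s$. If $\psi$ is present, choose it on the side where $\psi(s,0)\ge0$, which is possible because $\partial_s\psi\ne0$ by (R3).

For each $y\in\mathcal K$ with $|y|\le\rho$, the Lipschitz function $s_\infty(\cdot,y)$ takes all values in $[-\rho/2,\rho/2]$. The preimage of the interval thus has length at least $c\varepsilon$. Integration over $y$ gives $\mu(\hat x,C\varepsilon)\ge c\varepsilon$.

If $S$ contains only one objective, the variable $s$ is absent and $\hat x=\bar x$. The same argument shows that all small $y\in\mathcal K$ are attracted to $\bar x$, so $\mu(\hat x,\varepsilon)\ge c$. ∎

## 5 Illustration and discussion

**Weighted sums.** On $\mathcal S(a,b)$ the minimizer of a weighted sum is Lipschitz in the weights. Uniform random weights therefore attain the exponent $m-1$. On the problems of Theorem 4 they are superior to Algorithm 1 when $n$ is large. For $m=3$, $n=30$ and $\kappa=2$, Corollary 1 gives $15\le D_\kappa\le15.5$, whereas weighted sums and Algorithm 2 have exponent $2$. For two objectives the comparison can be reversed, since Theorem 5 covers nonconvex parts of the front that minimize no weighted sum.

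**Spread metrics.** The loss in Theorem 4 is visible in the objective space. If no limit is within $\varepsilon$ of $x^*$, every computed value of $f_1$ exceeds its minimum by at least $a\varepsilon^2/2$. This bounds the $\Gamma$ metric from below when the true extreme values are used as end points.

**Other weights, step lengths and initial points.** With merely Lipschitz gradients, no monotone rule for combining the current gradients avoids the loss, even for two convex objectives. Write $x=(z,w)\in\mathbb R^{n-1}\times\mathbb R$, fix $0<\omega\le1/20$, and put
$$f_1=\tfrac12|x|^2+\omega^{-2}(w+\omega|x|)_+^2,\qquad f_2=(w+1)_+^2.$$
The origin is efficient. Consider any sequence from $Q$ whose steps are nonnegative combinations of $-\nabla f_1(x^k)$ and $-\nabla f_2(x^k)$, and along which $f_2$ does not increase. *If it converges to within $\varepsilon<1$ of the origin, then $|z^0|\le C\varepsilon^{1-16\omega}$.*

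Indeed, monotonicity gives $w^k\ge-\varepsilon$. While $|x|\ge2\varepsilon/\omega$ we thus have $w+\omega|x|\ge\omega|x|/2$. Computing the gradients shows that a step has the form
$$x^+=x-\tau(|x|e_n+\omega'x),\qquad\tau\ge0,\quad0\le\omega'\le2\omega.$$
Hence $\varepsilon\le w^++2\varepsilon\le(1-\tau/4)(w+2\varepsilon)$. So $\tau<4$, and these $\tau$ sum to at most $4\log(C/\varepsilon)$. Also $|z^+|\ge e^{-4\omega\tau}|z|$. The claim follows at the first iterate with $|x|<2\varepsilon/\omega$.

Given any $N$ initial points, a bounded translation of the problem in $z$ makes all of them satisfy $|z^0|\ge cN^{-1/(n-1)}$. So RAND, LINE and every other list fixed in advance need order $\varepsilon^{-(n-1)(1-16\omega)}$ points in the worst case over these translates.

**Infeasible initial points.** The hypothesis $K\subset\operatorname{int}Q$ cannot be dropped for monotone schemes. Let both the feasible set and $Q$ be $[0,1]^n$, with $f_1=|x+\mathbf 1|^2$ and $f_2=|x-2\cdot\mathbf 1|^2$. The origin is efficient, and $f_2(x)\le f_2(0)-3\sum x_i$ on $Q$. Any scheme that does not increase $f_2$ has $\mu(0,\varepsilon)=O(\varepsilon^n)$. Theorem 5 samples beyond the bounds, which the always feasible sub-problem of [1] permits.

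## 6 Conclusion

The number of restarts needed to recover an entire Pareto front depends on the number of objectives and on conditioning. With short steps, the first order SQP scheme attains the optimal exponent on generic bi-objective problems. For three or more objectives, its worst-case exponent on $\mathcal S(a,\kappa a)$ is within $1/\kappa$ of $n-1-(n-m)/\kappa$. A damped second order step restores the exponent $m-1$ at nondegenerate points.

The gap $1/\kappa$ in Corollary 1 remains open. So does the extension of Theorem 3 to vertices at which the linear independence condition fails.
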